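# The Limits of Interference Focusing on a Uniform Frequency Grid: Worst-Case Pre-Log 3/5 for Many Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memoryless cross-phase modulation network of Ghozlan and Kramer is studied for $K$ equally spaced carriers whose non-linear coefficients are proportional to frequency. The noise variance is fixed and each user has power $P$. Interference focusing achieves pre-log 1 for every fixed rational relative spacing $\theta$, but no code can do so uniformly in $\theta$ when $K$ is large. If $\theta=P^{-\alpha}$ with $1/2<\alpha<3/2$, the sum-capacity pre-log per user tends to $\max\{3/2-\alpha,\,2\alpha/3\}$ as first $P$ and then $K$ grow. The minimum, $3/5$, is the worst case over all spacings in this limit, and focusing with power control achieves it. The converse rests on a Kakeya-type entropy inequality for sums of many independent signals. For a fixed irrational spacing with irrationality exponent $\mu$, and for every $K\ge3$, the pre-log per user (as a lower limit) is exactly $3/4+1/(2\mu)$.

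## I. Introduction

In a wavelength-division multiplexed (WDM) fiber, the intensity of each carrier rotates the phases of the others. Users who modulate only amplitude, or only phase, avoid this cross-phase modulation (XPM) and obtain pre-log $1/2$. Ghozlan and Kramer [1] showed for a memoryless model that both dimensions can be used. Their *interference focusing* places the symbols on rings for which every XPM rotation is a multiple of $2\pi$. With rational XPM coefficients, it gives pre-log 1 to any number of users. They proposed real-valued coefficients, focusing on several points, and intermediate signal-to-noise ratios for further study.

We treat these three questions for equally spaced carriers. Our main result is a converse for arbitrary codes. With many carriers and a small spacing, there is a wide range of powers over which focusing misses pre-log 1 and no other method does appreciably better.

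## II. Fiber Channel Model

Consider $K$ fields that share a lossless, dispersion-free fiber of length $L$. The coupled propagation equations in [1] give carrier $k$ the XPM phase $2\gamma_kL\sum_{\ell\ne k}|X_\ell|^2$, where $\gamma_k=n_2\omega_k/(cA_{\rm eff})$. We take $n_2$ and $A_{\rm eff}$ to be common to all carriers and use the grid
$$\omega_k=\omega_0(1+k\theta),\qquad k=1,\dots,K,\quad 0<\theta\le1.$$
In a suitable unit of power, which does not depend on $\theta$, the XPM coefficients are
$$h_{k\ell}=2\pi(1+k\theta),\qquad \ell\ne k.$$

The relative spacing is small in practice: a 50 GHz grid at 193 THz has $\theta\approx2.6\times10^{-4}$. We therefore also let $\theta$ decrease with $P$, in the manner of generalized degrees of freedom [4]. Like [1], we neglect dispersion, four-wave mixing and signal–noise interaction. Focusing with group velocity mismatch is treated in [2], [3]. Outer bounds for a different, perturbative WDM model appear in [5].

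## III. Interference Network Model

Each transmitter cancels its self-phase modulation by pre-rotation. With $S_{\ell,j}=|X_{\ell,j}|^2$, the channel at time $j$ is
$$Y_{k,j}=X_{k,j}e^{2\pi i\Psi_{k,j}}+Z_{k,j},\qquad \Psi_{k,j}=(1+k\theta)\sum_{\ell\ne k}S_{\ell,j}.\tag{1}$$
The $Z_{k,j}$ are independent circularly-symmetric Gaussian variables of fixed variance $N$. Messages are independent, there is no feedback, and all nodes know $\theta$. Each user satisfies $\frac1n\sum_j\mathbb E[S_{k,j}]\le P$.

Logarithms have base 2, $x^+=\max\{x,0\}$, and $\|x\|$ is the distance from $x$ to the nearest integer. Constants in $O(\cdot)$ depend only on $K$ and $N$. We assume throughout that $P$ is large.

**Definition 1.** Let $C_K(P,\theta)$ be the sum capacity of (1) divided by $K$. For $\theta$ fixed or depending on $P$, the pre-logs $\underline r_K$ and $\overline r_K$ are the lower and upper limits of $C_K(P,\theta)/\log P$ as $P\to\infty$.

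Put $\epsilon_K=c_0(\log K)^{-1/4}$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 2.** Let $K\ge2$ and suppose $\log(1/\theta)/\log P\to\alpha\in(1/2,3/2)$. Then
$$f(\alpha)\le\underline r_K\le\overline r_K\le f(\alpha)+\epsilon_K,\qquad f(\alpha)=\max\left\{\frac32-\alpha,\ \frac{2\alpha}3\right\}.$$

For large $K$, the theorem describes a plateau. From $P=\theta^{-2/3}$ to $P=\theta^{-10/9}$, the capacity per user stays at $\frac23\log(1/\theta)$ to first order. The end of the plateau is the worst case over all spacings.

**Theorem 3.** For every $K\ge2$,
$$\frac35\log P-O(1)\le\inf_{0<\theta\le1}C_K(P,\theta)\le\left(\frac35+\epsilon_K\right)\log P+O(\log\log P).$$
The upper bound holds at the rational spacing $\theta=1/\lceil P^{9/10}\rceil$.

A fixed spacing behaves differently. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of the $\mu'$ for which $|\theta-p/q|\le q^{-\mu'}$ has infinitely many rational solutions.

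**Theorem 4.** For $K\ge3$ and fixed irrational $\theta\in(0,1)$,
$$\underline r_K=\frac34+\frac1{2\mu}.$$

This equals 1 for almost every spacing and $3/4$ for Liouville spacings. In all three theorems, the lower bounds are achieved with equal rates for all users.

Number theory and sumset inequalities are known to govern the degrees of freedom of linear interference channels [6]–[8], and our multi-point scheme uses digit constellations of the kind found in [6], [7]. Our main converse compares the entropy of a variable $W$ with the entropies of the projections $U+kW$. For a single dependent pair $(U,W)$, this is the subject of the arithmetic Kakeya conjecture of Katz and Tao; see [9], [10]. We neither prove nor assume that conjecture. We use instead the fact that each receiver sees a sum of many independent projections.

## IV. Interference Focusing

### A. Multi-Ring Rates

We first extend the multi-ring analysis of [1] to imperfect focusing.

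**Lemma 5.** Let $Q$ be a positive integer with $5Q^2\le P$. Let $\mathcal S\subset[-2Q^2,2Q^2]$ meet $J$ of the intervals $[aQ,(a+1)Q)$, $a\in\mathbb Z$. Suppose that, for each $k$, the numbers $(1+k\theta)(s_1+\dots+s_{K-1})$ with $s_\ell\in\mathcal S$ are covered modulo 1 by $B$ arcs of length $1/Q$. Then all users achieve the rate $\log(QJ/B)-O(1)$.

*Proof.* Keep one level $s$ from each of the $J$ intervals. Let each input be uniform on the $QJ$ points $\sqrt{3Q^2+s}\,e^{2\pi ia/Q}$, $0\le a<Q$. The radii lie in $[Q,\sqrt5Q]$. A disc of radius $w\ge1$ therefore meets $O(w)$ rings and contains $O(w)$ points of each.

The offset $3Q^2$ causes a known rotation. Let $V$ index an arc containing the rest of $\Psi_k$. Given $Y_k$, $V$ and $\lceil|Z_k|\rceil$, the input lies in a known disc of radius $\lceil|Z_k|\rceil+2\pi\sqrt5$. Hence $H(X_k|Y_k)\le\log B+O(1)$. Independent random codebooks achieve $I(X_k;Y_k)$. ∎

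Set $Q=\lfloor\sqrt{P/5}\rfloor$. By Dirichlet's theorem, there are coprime integers $0\le p\le q$ with
$$1\le q\le Q,\qquad \delta=q\theta-p,\qquad|\delta|\le1/Q.$$
For any such pair, define $D\in[1,Q]$ by
$$1/D=\max\{q/Q,\ Q|\delta|\}.\tag{2}$$

**Lemma 6.** Suppose real numbers $u,v,s_0$ satisfy $\|qv-pu-\delta s_0\|\le1/D$. Then there is an $s$ with
$$|s-s_0|\le2Q,\qquad s\equiv u\pmod 1,\qquad\|\theta s-v\|\le2/Q.$$

*Proof.* If $1/D=Q|\delta|$, move $s_0$ by at most $Q$ to a point $s_1$ where $qv-pu-\delta s_1$ is an integer. Otherwise put $s_1=s_0$. In both cases,
$$\delta s_1=qv-pu+z+\xi,\qquad z\in\mathbb Z,\quad|\xi|\le q/Q.$$
Since $p$ and $q$ are coprime, there is an integer $a$ such that $s=u+a\in[s_1,s_1+q)$ and $q$ divides $z+pa$. Then
$$q\theta s=ps+\delta s=qv+(z+pa)+\xi+\delta(s-s_1).$$
Dividing by $q$ gives the claim. ∎

### B. One Point

Take $u=v=0$. The $s_0\in[0,Q^2]$ with $\|\delta s_0\|\le1/D$ have measure at least $Q^2/D$, because they include the first fraction $1/D$ of each period (or all points, if $\delta=0$). Lemma 6 turns them into a set $\mathcal S$ with $J\ge Q/(5D)$. Each level has $\|(1+k\theta)s\|\le2K/Q$, so $B=O(1)$. Thus
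$$C_K\ge2\log Q-\log D-O(1).\tag{3}$$

The users may instead lower their powers. Let $Q_0$ be an integer with $q\le Q_0\le Q$ and $Q_0^3|\delta|\le1$. Let $\mathcal S$ consist of the multiples of $q$ in $[0,Q_0^2]$. These levels are integers with $\|\theta s\|\le1/Q_0$. Lemma 5 applies with $Q_0$ in place of $Q$, with $J\ge Q_0$ and $B=O(1)$. Thus
$$C_K\ge2\log Q_0-O(1).\tag{4}$$

In the setting of Theorem 2, we have $\theta\le1/Q$ for large $P$, so we may take $(p,q)=(0,1)$. Then (3) gives $\log(\theta Q^3)-O(1)$. Bound (4) with $Q_0=\lfloor\theta^{-1/3}\rfloor$ gives $\frac23\log(1/\theta)-O(1)$. Hence $\underline r_K\ge f(\alpha)$.

Now let $\theta$ be arbitrary. If $D\le Q^{4/5}$, use (3). Otherwise $q<Q^{1/5}$ and $|\delta|<Q^{-9/5}$, and we use (4) with $Q_0=\lfloor Q^{3/5}\rfloor$. Either way the rate is at least $\frac65\log Q-O(1)$, which is the lower bound of Theorem 3.

### C. Multiple Points

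Let $\theta$ be fixed and irrational, so that $q\to\infty$ as $P\to\infty$. We halve the loss $\log D$ in (3) by focusing on about $\sqrt D$ points. The mechanism is that $qv-pu$ can take nearly the square of the number of values taken by $u+kv$. The same observation underlies the lower bound in [10, Theorem 1.3(i)].

Write $D=M^2q^{2d}$ with $d\ge0$ an integer and $1\le M<q$. Choose $x_0$ such that, modulo 1,
$$qx_0\equiv M^{-2},\qquad -px_0\equiv y\quad\text{for some }y\in[1/M,2/M].$$
This is possible because the first condition lets $-px_0$ range over a translate of $q^{-1}\mathbb Z$ modulo 1. Put $x_\nu=M^{-2}q^{-2\nu}$ for $1\le\nu\le d$.

Given $s_0\in[0,Q^2]$, expand the fractional part of $\delta s_0$ greedily as
$$a_0'y+a_0M^{-2}+\sum_{\nu=1}^dn_\nu x_\nu+\xi,\qquad0\le\xi<1/D,$$
with integers $0\le a_0'\le M$, $0\le a_0\le2M$ and $0\le n_\nu<q^2$. Write $n_\nu=qa_\nu-pa_\nu'$ with $0\le a_\nu'<q$ and $0\le a_\nu<2q$. Then
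$$u=\sum_{\nu=0}^da_\nu'x_\nu,\qquad v=\sum_{\nu=0}^da_\nu x_\nu$$
satisfy the hypothesis of Lemma 6. Every $s_0$ now yields a level, so $J\ge Q/5$.

Modulo 1, the interference at any receiver is within $2K^2/Q$ of a point $\sum_\nu e_\nu x_\nu$, with integers $0\le e_0\le2K^2M$ and $0\le e_\nu\le2K^2q$ for $\nu\ge1$. Hence $B=O\big((3K^2)^{d+1}\sqrt D\big)$. Since $d\le\log Q/(2\log q)=o(\log Q)$, Lemma 5 gives
$$C_K\ge2\log Q-\tfrac12\log D-o(\log Q).\tag{5}$$

If $\mu<\mu'<\infty$, then $|\delta|\ge q^{1-\mu'}$ for large $q$. By (2),
$$D\le\min\{Q/q,\ q^{\mu'-1}/Q\}\le Q^{1-2/\mu'}.$$
If $\mu=\infty$, we use $D\le Q$. Inserting these bounds into (5) proves $\underline r_K\ge3/4+1/(2\mu)$.

## V. Converse Bounds

### A. Amplitude and Phase Contributions

We reduce (1) to a model of binary digits, in the spirit of [11]. For an integer $t\ge0$, let $[x]_t=\lfloor2^tx\rfloor\bmod2^t$. This records the first $t$ digits of the fractional part of $x$. For vectors $X$ and $t$ of length $n$, apply the map coordinatewise and write
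$$H_t(X)=H([X]_t),\qquad|t|=\sum_jt_j.$$
We regard $[X]_t$ as an element of the group $\prod_j\mathbb Z/2^{t_j}\mathbb Z$. For integers $c_a$, each coordinate of $[\sum_ac_aX_a]_t-\sum_ac_a[X_a]_t$ takes at most $2\sum_a|c_a|+1$ values. Such carries change entropies by $O(n)$ whenever $\sum_a|c_a|$ is bounded in terms of $K$. In particular, adding an independent vector lowers $H_t$ by at most $O(n)$.

The converse must allow powers that vary across users, times and codewords. Fix a code and put $b=\frac12\log P$. Let $T_{k,j}$ be the least integer $t\ge0$ with $|X_{k,j}|\le2^t$. Since $(T_{k,j}-b)^+\le1+S_{k,j}/P$, we have $\sum_j\mathbb E(T_{k,j}-b)^+\le2n$. The maximum-entropy bound for non-negative integers then shows that the array $T$ has $H(T)=O(n\log b)$.

We condition on $T=t$, which leaves the users' inputs independent. Define
$$A_{k,j}=\lfloor S_{k,j}/2^{t_{k,j}}\rfloor,\qquad\beta_j=\max\{b,t_{1,j},\dots,t_{K,j}\},\qquad\beta=\frac1n\sum_j\beta_j.$$
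Averaged over $T$, we have $b\le\mathbb E\beta\le b+2K$. Symbols without a time index denote vectors of length $n$.

**Lemma 7.** Conditioned on $T=t$,
$$I(X_k;Y_k)\le|t_k|+H(A_k)-H_{t_k}(\Psi_k)+O(n).$$

*Proof.* If $t_{k,j}\ge1$, then $|X_{k,j}|>2^{t_{k,j}-1}$, so $A_{k,j}$ determines $|X_{k,j}|$ to within 1. If $t_{k,j}=0$, then $|X_{k,j}|\le1$. Given $A_{k,j}$, the noise-free output thus lies in one of $O(2^{t_{k,j}})$ unit squares. Given the square, $Y_{k,j}$ has bounded variance. Therefore
$$h(Y_k)\le H(A_k)+|t_k|+O(n).$$

Let $V=[\Psi_k]_{t_k}$, which is independent of $X_k$. Given $X_{k,j}$, $Y_{k,j}$ and $\lceil|Z_{k,j}|\rceil$, there are $O(\lceil|Z_{k,j}|\rceil)$ possible values of $V_j$. Hence $H(V|X_k,Y_k)=O(n)$, and
$$h(Y_k|X_k)=h(Y_k|X_k,V)+I(V;Y_k|X_k)\ge h(Z_k)+H(V)-O(n).$$
Subtracting proves the lemma. ∎

Put
$$\Gamma(t)=\sum_k\big(|t_k|+H(A_k)-H_{t_k}(\Psi_k)\big).$$
Conditioning on $T$ lowers a mutual information by at most $H(T)$. By Fano's inequality, reliable codes with rates $R_k$ therefore satisfy
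$$n\sum_kR_k\le\mathbb E\,\Gamma(T)+O(n\log b).\tag{6}$$

The next lemma counts the amplitude digits that a phase observation leaves undetermined.

**Lemma 8.** Suppose $0\le S\le4^t$, and $2^{-\lambda}S$ is known modulo 1 to within $O(2^{-u})$, where $t,u\ge0$. Then $\lfloor S/2^t\rfloor$ has $O(2^{F_\lambda(t,u)})$ possible values, where
$$F_\lambda(t,u)=\min\{t,\ (2t-\lambda)^++(\lambda-u-t)^+\}.$$

*Proof.* The level $S$ lies in one of $O(2^{(2t-\lambda)^+})$ intervals of length $O(2^{\lambda-u})$. Each interval allows $O(2^{(\lambda-u-t)^+})$ values. There are also at most $2^t+1$ values in total. ∎

### B. Fixed Spacing

We complete the proof of Theorem 4. Let $\delta=q\theta-p$ satisfy $0<|\delta|\le1/q$, and choose the power
$$P=q/|\delta|=|\theta-p/q|^{-1}.$$
Put $u=b-\log q\in[0,b]$, so that $|\delta|=2^{-(b+u)}$. Define
$$\Lambda_k=H_{t_k}(\Psi_k)+n\beta-|t_k|.$$
For $\ell\ne k$, independence gives $H_{t_k}((1+k\theta)S_\ell)\le H_{t_k}(\Psi_k)+O(n)$. Adding any missing digits shows that the first $\lceil b\rceil$ digits of the coordinates of $(1+k\theta)S_\ell$ have joint entropy at most $\Lambda_k+O(n)$.

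Let $k,k'$ be the two users that follow $\ell$ cyclically; here we need $K\ge3$. We have
$$(k'-k)\delta=(q+kp)(1+k'\theta)-(q+k'p)(1+k\theta).$$
The digits for $k$ and $k'$ thus determine $\delta S_{\ell,j}$ modulo 1 to within $O(2^{-u})$, up to $|k'-k|$ alternatives. By Lemma 8,
$$H(A_\ell)\le\Lambda_k+\Lambda_{k'}+\sum_jF_{b+u}(t_{\ell,j},u)+O(n).$$
Add the trivial bound $H(A_\ell)\le|t_\ell|+n$. For $t\le\beta_j$ we have
$$t+F_{b+u}(t,u)\le\max\{t,b\}+(2t-b-u)^+\le3\beta_j-b-u.$$
Summing over $\ell$ gives
$$2\sum_\ell H(A_\ell)\le2\sum_k\Lambda_k+Kn(3\beta-b-u)+O(n).$$
Hence $\Gamma(t)\le Kn(5\beta-b-u)/2+O(n)$, and (6) yields
$$C_K(P,\theta)\le\tfrac34\log P+\tfrac12\log q+O(\log\log P).$$

For every $0<\mu'<\mu$, infinitely many fractions satisfy $|\theta-p/q|\le q^{-\max\{2,\mu'\}}$. Along them, $P\to\infty$ and $\log q\le(\log P)/\mu'$. Thus $\underline r_K\le3/4+1/(2\mu)$. ∎

### C. Many Receivers

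The preceding argument uses two receivers per transmitter. To reach $3/5$, we must use many at once. We need two standard inequalities for random variables in a finite abelian group:
$$H(X+Y+Z)-H(X+Y)\le H(Y+Z)-H(Y),\tag{7}$$
$$H(X-Y)\le H(X-Z)+H(Y-Z)-H(Z).\tag{8}$$
The first is the Kaimanovich–Vershik inequality [12], for independent $X,Y,Z$. The second is Ruzsa's triangle inequality in the form of [13, Lemma 1.1], for $Z$ independent of the pair $(X,Y)$.

We show in the Appendix that, for i.i.d. $X_0,X_1,\dots$ and integers $x\ge1$, $m\ge0$,
$$H\Big(\sum_{a=0}^mx^aX_a\Big)\le H(X_0)+3mx\big(H(X_0+X_1)-H(X_0)\big).\tag{9}$$

**Lemma 9.** Let $(U_\ell,W_\ell)$, $1\le\ell\le K$, be independent pairs of random vectors in $\mathbb R^n$, with arbitrary dependence within each pair. Put $\Psi_k=\sum_{\ell\ne k}(U_\ell+kW_\ell)$. Let $t_1,\dots,t_K$ be vectors of non-negative integers, and put $\tau=\sum_j\max_kt_{k,j}$. Then there are vectors $\sigma_1,\dots,\sigma_K$ such that $(\sigma_{k,j})_k$ is a permutation of $(t_{k,j})_k$ for every $j$, and
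$$\frac1K\sum_{k,\ell}H_{\sigma_k}(W_\ell)\le\sum_kH_{t_k}(\Psi_k)+\epsilon_KK\tau+O(n).$$

The proof builds a random polynomial whose coefficients carry many independent copies of $W_\ell$, while each of its values has, on average, little more entropy than one receiver's interference. Interpolation compares the two. Polynomials are used in a different way in Dvir's work on Kakeya sets [14]. Step 3 adapts the usual proof of Shearer's inequality.

*Proof.* Put $\kappa=\lfloor\frac12\log K\rfloor$ and $m=\lfloor\kappa^{1/4}\rfloor$. The left side is at most $K\tau$, so by the choice of $c_0$ we may assume $m\ge2$.

*1) Sums of copies.* Let $\xi_{k\ell}=[U_\ell+kW_\ell]_{t_k}$. Let $\eta_{k\ell}(w)$ be the entropy of the sum of $w$ independent copies of $\xi_{k\ell}$. This is non-decreasing in $w$ and lies in $[0,\tau]$.

Put $\Sigma_k=\sum_{\ell\ne k}\xi_{k\ell}$. For $\ell\ne k$, let
$$\Delta_{k\ell}=H(\Sigma_k)-H(\Sigma_k-\xi_{k\ell})=I(\xi_{k\ell};\Sigma_k).$$
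Independence gives $\sum_{\ell\ne k}\Delta_{k\ell}\le H(\Sigma_k)\le\tau$. By (7), each copy of $\xi_{k\ell}$ added to $\Sigma_k-\xi_{k\ell}$ raises the entropy by at most $\Delta_{k\ell}$. Hence $\eta_{k\ell}(w)\le H(\Sigma_k)+w\Delta_{k\ell}$. Bounding the term $\ell=k$ by $\tau$, we obtain, for $w\le\sqrt K$,
$$\frac1K\sum_\ell\eta_{k\ell}(w)\le H_{t_k}(\Psi_k)+\frac{2\tau}{\sqrt K}+O(n).\tag{10}$$

*2) A random polynomial.* Split the receivers into blocks of $m^2$ consecutive indices, leaving fewer than $m^2$ over. Fix a block $\mathcal B=\{k_0+1,\dots,k_0+m^2\}$, a user $\ell$, and $1\le w\le\sqrt K$.

Let $(U^{(a)},W^{(a)})$, $0\le a\le m-2$, be independent pairs, each a sum of $w$ independent copies of $(U_\ell+k_0W_\ell,W_\ell)$. Define
$$G(x)=\sum_{a=0}^{m-2}x^a\big(U^{(a)}+xW^{(a)}\big)=\sum_{a=0}^{m-1}G_ax^a.$$
At $x=k-k_0$, each bracket is a sum of $w$ copies of $U_\ell+kW_\ell$. For $k\in\mathcal B$, inequality (9) gives
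$$H_{t_k}(G(k-k_0))\le\eta_{k\ell}(w)+3m^3\big(\eta_{k\ell}(2w)-\eta_{k\ell}(w)\big)+O(n).\tag{11}$$

On the other hand, $G_{a+1}=W^{(a)}+U^{(a+1)}$, with $U^{(m-1)}=0$. Conditioning on the pairs of index greater than $a$ fixes $G_{a+2},\dots,G_{m-1}$ and makes $G_{a+1}$ a translate of $W^{(a)}$. For every resolution vector $\sigma$, the chain rule therefore gives
$$H([G_0]_\sigma,\dots,[G_{m-1}]_\sigma)\ge(m-1)H_\sigma(W_\ell)-O(n).\tag{12}$$

*3) Interpolation at unequal resolutions.* For $1\le\nu\le m^2$, let $\rho_{\nu,j}$ be the $\nu$-th largest of the $t_{k,j}$ with $k\in\mathcal B$. Define
$$V_{\nu,j,k}=[G(k-k_0)_j]_{\rho_{\nu,j}},\qquad E_{\nu,j}=(V_{\nu,j,k})_{k\in\mathcal B},\qquad E_\nu=(E_{\nu,j})_j.$$
Then $E_{\nu+1}$ is a function of $E_\nu$. Take $E_{m^2+1}$ to be constant.

Any $m$ entries of $E_{\nu,j}$ determine all $[G_{a,j}]_{\rho_{\nu,j}}$, and hence $E_{\nu,j}$, up to $O(1)$ alternatives. Indeed, by Cramer's rule, a non-zero integer Vandermonde determinant times $G_{a,j}$ is an integer combination of the $m$ values. All these integers are bounded in terms of $m$. Thus $G_{a,j}$ lies, modulo 1, in one of $O(1)$ known arcs of length $O(2^{-\rho_{\nu,j}})$.

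Order the pairs $(\nu,j)$ with $m\le\nu\le m^2$ by decreasing $\nu$ and then increasing $j$. Let $\mathcal F_{\nu,j}$ collect all $E_{\nu',j'}$ that precede $(\nu,j)$. Say that receiver $k$ *sees* $(\nu,j)$ if $t_{k,j}\ge\rho_{\nu,j}$. In that case, $[G(k-k_0)]_{t_k}$ determines $V_{\nu,j,k}$. The chain rule, with extra conditioning, gives
$$H_{t_k}(G(k-k_0))\ge\sum_{(\nu,j)\text{ seen by }k}H(V_{\nu,j,k}\mid\mathcal F_{\nu,j}).$$
At least $\nu$ receivers in $\mathcal B$ see $(\nu,j)$. Averaging the interpolation property over their subsets of size $m$ gives
$$\sum_{k\text{ that see }(\nu,j)}H(V_{\nu,j,k}\mid\mathcal F_{\nu,j})\ge\frac\nu mH(E_{\nu,j}\mid\mathcal F_{\nu,j})-O(1).$$
Summing over $(\nu,j)$, we find
$$\begin{aligned}\sum_{k\in\mathcal B}H_{t_k}(G(k-k_0))&\ge\frac1m\sum_{\nu=m}^{m^2}\nu\big(H(E_\nu)-H(E_{\nu+1})\big)-O(n)\\&\ge\frac1m\sum_{\nu=m}^{m^2}H(E_\nu)-O(n)\\&\ge\Big(1-\frac1m\Big)\sum_{\nu=m}^{m^2}H_{\rho_\nu}(W_\ell)-O(n)\\&\ge\sum_{\nu=1}^{m^2}H_{\rho_\nu}(W_\ell)-2m\tau-O(n).\end{aligned}\tag{13}$$
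The second line is summation by parts. The third uses interpolation and (12). The last uses $H_{\rho_\nu}(W_\ell)\le\tau$.

*4) Averaging.* Set $\sigma_{k_0+\nu}=\rho_\nu$ in each block, and $\sigma_k=t_k$ for the leftover receivers. These choices do not depend on $\ell$ or $w$. Combining (11) and (13) over all blocks gives
$$\sum_kH_{\sigma_k}(W_\ell)\le\sum_k\Big[\eta_{k\ell}(w)+3m^3\big(\eta_{k\ell}(2w)-\eta_{k\ell}(w)\big)\Big]+\Big(\frac{2K}m+m^2\Big)\tau+O(n).$$
Average over $\ell$ and over $w=1,2,4,\dots,2^{\kappa-1}$. The differences telescope and contribute at most $3m^3K\tau/\kappa\le3K\tau/m$. By (10), the claimed inequality holds with
$$\frac2{\sqrt K}+\frac5m+\frac{m^2}K$$
in place of $\epsilon_K$. This is at most $\epsilon_K$ for a suitable absolute $c_0$. ∎

### D. Small Spacing

Put $\lambda=\log(1/\theta)$. Conditioned on $T=t$, apply Lemma 9 with $U_\ell=S_\ell$ and $W_\ell=\theta S_\ell$. Note that $\tau\le n\beta$. For all $k$ and $\ell$, Lemma 8 gives
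$$H(A_\ell)\le H_{\sigma_k}(\theta S_\ell)+\sum_jF_\lambda(t_{\ell,j},\sigma_{k,j})+O(n).$$
Average over $k$ and sum over $\ell$. Lemma 9 cancels the interference entropies in $\Gamma(t)$. Since $(\sigma_{k,j})_k$ permutes $(t_{k,j})_k$, we obtain
$$\Gamma(t)\le\frac1K\sum_j\sum_{k,\ell}\big(t_{k,j}+F_\lambda(t_{\ell,j},t_{k,j})\big)+\epsilon_KKn\beta+O(n).\tag{14}$$

It remains to optimize over the powers. We show in the Appendix that, for $0\le t,u\le z$,
$$t+u+F_\lambda(t,u)+F_\lambda(u,t)\le2\max\{3z-\lambda,\ 2\lambda/3\}.\tag{15}$$
Pair the terms $(k,\ell)$ and $(\ell,k)$ in (14), and apply (15) with $z=\beta_j$. Then
$$\frac{\Gamma(t)}{Kn}\le\max\{3b-\lambda,\ 2\lambda/3\}+3(\beta-b)+\epsilon_K\beta+O(1).$$
Taking expectations and using (6), we have, uniformly for $0<\theta\le1$,
$$C_K(P,\theta)\le\max\Big\{\log(\theta P^{3/2}),\ \tfrac23\log\tfrac1\theta\Big\}+\epsilon_K\log P+O(\log\log P).$$
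This proves the upper bound of Theorem 2. Setting $\theta=1/\lceil P^{9/10}\rceil$ proves the upper bound of Theorem 3. ∎

## VI. Conclusion

In the memoryless XPM model with equally spaced carriers, focusing with power control guarantees pre-log $3/5$ per user uniformly in the spacing. No coding scheme can guarantee a larger constant for all numbers of carriers, even on rational grids. For a fixed irrational spacing and at least three carriers, focusing on multiple points attains the optimal lower-limit pre-log $3/4+1/(2\mu)$.

The term $\epsilon_K$ decays slowly, so the converses in Theorems 2 and 3 are informative only for very large $K$. We have not determined the exact small-spacing pre-log for a given $K$, or the effect of dispersion.

## Appendix

### Sums of Dilates

We derive (9). The argument is standard sumset calculus; compare [15, Lemma A.3] and [10, Proposition 2.1].

Let $g(x)=H(X_0+xX_1)-H(X_0)$. Applying (8) to $(X_0,X_1,-X_2)$ gives $g(-1)\le2g(1)$. Applying (8) to $(X_0+xX_1,-X_1,X_2)$, and then (7), gives
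$$g(x+1)\le H(X_0+xX_1-X_2)-H(X_0)+g(1)\le g(x)+g(-1)+g(1).$$
Since $g(0)=0$, we have $g(x)\le3x\,g(1)$.

By (7), adding $x^aX_a$ to $X_0+\dots+x^{a-1}X_{a-1}$ raises the entropy by at most
$$H\big(x^{a-1}(X_{a-1}+xX_a)\big)-H(x^{a-1}X_{a-1})=I\big(X_a;\,x^{a-1}(X_{a-1}+xX_a)\big).$$
By data processing, this is at most $I(X_a;X_{a-1}+xX_a)=g(x)$. Summing over $a=1,\dots,m$ proves (9).

### Power Allocation

We derive (15). Let $g^*=\max\{3z-\lambda,2\lambda/3\}$, and note that
$$g^*\ge\tfrac25(3z-\lambda)+\tfrac35\cdot\tfrac{2\lambda}3=\tfrac65z\ge z.$$

If $t+u\ge\lambda$, the left side of (15) is at most
$$t+(2t-\lambda)^++u+(2u-\lambda)^+\le2\max\{z,\ 3z-\lambda\}\le2g^*.$$

Now suppose $t+u<\lambda$ and, by symmetry, $t\le u$. Then $2t<\lambda$, and the left side equals
$$\min\{t+u,\ \lambda-t\}+\min\{t+u,\ \max\{u,\lambda-u\}\}.$$
If $2u\le\lambda$, this is at most
$$\min\{2(t+u),\ 2\lambda-(t+u)\}\le4\lambda/3\le2g^*.$$
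If $2u>\lambda$, it is at most
$$\frac{u+\lambda}2+u\le\frac{3z+\lambda}2=\tfrac12(3z-\lambda)+\tfrac32\cdot\tfrac{2\lambda}3\le2g^*.$$

## References

[1] H. Ghozlan and G. Kramer, "Interference focusing for mitigating cross-phase modulation in a simplified optical fiber model," *Proc. IEEE ISIT*, 2010. arXiv:1003.2226.

[2] H. Ghozlan and G. Kramer, "Interference focusing for simplified optical fiber models with dispersion," *Proc. IEEE ISIT*, 2011. arXiv:1107.2100.

[3] H. Ghozlan and G. Kramer, "Models and information rates for multiuser optical fiber channels with nonlinearity and dispersion," *IEEE Trans. Inf. Theory*, 2017. arXiv:1503.03124.

[4] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[5] V. Ramachandran, G. Liga, A. Barreiro, and A. Alvarado, "Capacity region bounds for the K user dispersive nonlinear optical WDM channel with peak power constraints," arXiv:2110.09405.

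[6] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

[7] A. S. Motahari, S. Oveis Gharan, M.-A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[8] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[9] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108.

[10] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135.

[11] A. S. Avestimehr, S. Diggavi, and D. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[12] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

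[13] B. Green, F. Manners, and T. Tao, "Sumsets and entropy revisited," arXiv:2306.13403.

[14] Z. Dvir, "On the size of Kakeya sets in finite fields," *J. Amer. Math. Soc.*, 2009.

[15] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.
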